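# Every Consistent Tariff for Peak-Limited Stationary Traffic Is a Mixture of Effective Bandwidths

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which per-source prices are compatible with statistical multiplexing on a link with finite bandwidth and buffer. Sources are independent stationary fluid processes with bounded rates, and are otherwise arbitrary. A tariff is consistent if one group of sources never pays more than a second group that causes at least as much loss at every bandwidth and buffer and with every independent background traffic. We prove that the consistent tariffs are exactly the mixtures of Kelly's effective bandwidths, limiting cases included. The proof rests on a nonasymptotic comparison. The extra bandwidth that makes one group a safe replacement for another on every link equals the supremum of the difference of their effective bandwidths, to within $10\sqrt N$ peak rates for groups of at most $N$ sources. We then consider tariffs that are defined for all such sources and that see a source only through its own loss function, as reservation-based pricing does. Every consistent tariff of this kind is blind to burst length: two sources that differ only in time scale pay the same, however much less buffer one of them needs.**

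***Index Terms*—Bandwidth–buffer tradeoff, effective bandwidth, pricing, QoS, statistical multiplexing.**

## I. Introduction

THIS PAPER is about what a network can charge for a bursty source. By a *tariff*, we mean a price for each type of source, so that a group of independent sources pays the sum of their prices. By the *loss function* of a source or group, we mean the rate at which its traffic is lost, as a function of the bandwidth and buffer that serve it.

Our starting point is the work of Jin, Venkitachalam, and Jordan [1]. They wanted prices that do not depend on a particular traffic model, that treat bandwidth and buffer as substitutes, and that reflect multiplexing gains. In their architecture, the traffic of a class is described by its loss function, and an arbitrager buys the cheapest bandwidth and buffer that meet the class's loss target. The resulting bill belongs to the whole class. It is not a sum of individual prices, so what a source costs depends on how sources are grouped.

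We ask which per-source prices can meet the same goals. We impose one requirement, which we call *consistency*: a group that is no harder to carry than another, on every link, must not pay more. Otherwise an arbitrager could buy contracts for the second group, use them to carry the first, and keep the difference, without increasing the loss on any link.

One known answer is to charge for effective bandwidth [2]–[5]. Its usual justification is asymptotic, and leaves open whether quite different tariffs would serve equally well. For independent stationary fluid sources with bounded rates, we prove three results.

1) *Effective bandwidths determine when one aggregate can replace another*, up to a bandwidth error of order $\sqrt N$. The error is uniform over source laws, background traffic, buffer sizes, and loss levels.
2) *There are no other tariffs.* On any catalog of source types that includes the unit constant-rate source, the consistent tariffs are exactly the finitely additive mixtures of effective bandwidths.
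3) *Loss functions alone cannot support a per-source price for buffer.* A consistent tariff that covers all sources and depends only on each source's own loss function is invariant under changes of time scale. On Markov sources, it is a mixture of bufferless effective bandwidths.

Thus the goals of [1] can be met by consistent per-source prices in only one way, and doing so for general traffic requires information that a loss function does not contain.

Section II discusses earlier work, and Section III gives the model. In Section IV, we prove the comparison theorem and a two-sided loss estimate. In Section V, we characterize consistent tariffs and show that the mixture is unique under a continuity condition. Section VI treats tariffs based on the loss function alone.

## II. Related Work

Additive measures of resource usage were introduced for bufferless links by Hui [6], and for large buffers by Kelly [7], Elwalid and Mitra [8], and others. Kelly [2] unified them in a family with a space parameter and a time parameter. Tariffs based on effective bandwidth were developed by Kelly [3], Jiang and Jordan [4], and Courcoubetis *et al.* [5]. Courcoubetis *et al.* [9] studied the substitution of one kind of traffic for another in the many-sources regime. These papers show that effective bandwidth is a suitable basis for charging. We are not aware of an earlier proof that it is the only one.

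The many-sources asymptotics are due to Botvich and Duffield [10] and Courcoubetis and Weber [11], among others, and were refined by Likhanov and Mazumdar [12]. They are limit theorems under regularity conditions on the sources. Statistical network calculus gives nonasymptotic upper bounds [13]. Pricing requires a comparison that holds for all bandwidths, buffers, and backgrounds at once, including backgrounds that make arbitrarily many time scales matter. Our proof starts from a representation of loss as a supremum over families of intervals. Formulas of this kind are known from min-plus theory [14]. The representation implies the joint convexity of loss proved by Kumaran *et al.* [15].

The closest work outside networking is that of Mu, Pomatto, Strack, and Tamuz [16]. They show that every monotone statistic of a bounded random variable that is additive under independent sums is a mixture of normalized cumulant generating functions. An earlier result of this type appears in [17], and related comparisons of large independent sums appear in [18], [19]. We take from [16] the plan of first comparing large sums and then extending a positive linear functional. Here the objects are processes, and the order is defined by queueing loss. The main new step is to show that, among all exponential moments of a process, only those of single time windows matter for this order, to within the error stated above.

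## III. The Pricing Framework

### A. Network and User Models

A *source* is a stationary measurable rate process $A(u)$, $u\in\mathbb R$, with $0\le A(u)\le p$ for some finite *peak rate* $p$. Its mean rate is $m_A$. We identify a source with its law and do not assume ergodicity. A sum of sources always means an independent superposition, and a number $c\ge0$ also denotes the source of constant rate $c$.

Intervals are closed and have positive length. We write $A[I]=\int_I A(u)\,du$ and $\bar A_I=A[I]/|I|$, and abbreviate $\bar A_{[0,t]}$ to $\bar A_t$.

A link is a fluid queue with bandwidth $C$ and buffer $B\ge0$. If it starts empty, the volume lost during $[0,T]$ is

$$\ell_T=\sup_{\mathcal F}\sum_{I\in\mathcal F}\bigl(A[I]-C|I|-B\bigr)\tag{1}$$

where $\mathcal F$ ranges over finite, possibly empty, families of disjoint intervals in $[0,T]$. Indeed, at most $C|I|+B$ is accepted during $I$. For $B>0$, equality is attained by the intervals that run from the start of a busy period to its last overflow. For $B=0$, approximate the set $\{A>C\}$ by finite unions of intervals.

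The right side of (1) is superadditive in time. The *loss function* is

$$g_A(C,B)=\lim_{T\to\infty}\frac{\mathsf E\ell_T}{T}=\sup_{T>0}\frac{\mathsf E\ell_T}{T}.\tag{2}$$

The loss probability used in [1] corresponds to $g_A/m_A$. Equations (1) and (2) define $g_A$ for all real $C$, and $g_{A+c}(C+c,B)=g_A(C,B)$.

### B. Consistent Tariffs

We write $A\preceq A'$ if

$$g_{A+Z}(C,B)\le g_{A'+Z}(C,B)$$

for all $C,B\ge0$ and every background source $Z$. Replacing $A'$ by $A$ then never increases the total loss on a link.

A *catalog* is any set of sources that contains the constant source $1$. A *tariff* is a real function $\Phi$ on a catalog. It is *consistent* if, for any two finite lists from the catalog, with repetitions allowed,

$$\sum_iA_i\preceq\sum_jA'_j\quad\Longrightarrow\quad\sum_i\Phi(A_i)\le\sum_j\Phi(A'_j).$$

On the catalog of all sources, this says that $\Phi$ is additive and is monotone with respect to $\preceq$.

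### C. Effective Bandwidth

For $(\theta,t)\in Q\equiv(0,\infty)^2$, let

$$\alpha_A(\theta,t)=\frac1\theta\log\mathsf E e^{\theta\bar A_t}.$$

This is Kelly's effective bandwidth [2] with time parameter $t$ and space parameter $\theta/t$. It is additive over independent sources. If $A$ has peak rate $p$, then

$$m_A\le\alpha_A\le\min\{p,\ m_A+\theta p^2/8\},\qquad 0\le\theta\,\partial_\theta\alpha_A\le p\tag{3}$$

$$\alpha_A(\theta,t')\le\alpha_A(\theta,t)+pt/t'\qquad(t'\ge t)\tag{4}$$

$$|\alpha_A(\theta,t)-\alpha_A(\theta,t')|\le e^{\theta p}\,\mathsf E|\bar A_t-\bar A_{t'}|.\tag{5}$$

For (3), use Jensen's inequality, Hoeffding's lemma [20], and the fact that $\theta\,\partial_\theta\alpha_A$ is the exponentially tilted mean minus $\alpha_A$. For (4), cut $[0,t']$ into intervals of length $t$ and a remainder, and apply Jensen's inequality. The mean value theorem gives (5).

By the Lebesgue differentiation theorem and the ergodic theorem, $\bar A_t$ converges in $L^1$ as $t\to0$ and as $t\to\infty$. Hence $\alpha_A$ extends continuously to $[0,\infty)\times[0,\infty]$, with value $m_A$ at $\theta=0$. The boundary value $\alpha_A(\theta,0)=\theta^{-1}\log\mathsf Ee^{\theta A(0)}$ is the *bufferless* effective bandwidth.

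## IV. Comparing Aggregates

Throughout this section, each of $A$ and $A'$ is a sum of finitely many independent sources whose peak rates satisfy

$$\sum_ip_i^2\le\sigma^2.\tag{6}$$

For at most $N$ sources of peak rate $p$, we can take $\sigma=p\sqrt N$. Define

$$\delta\equiv\sup_Q\,(\alpha_A-\alpha_{A'}).$$

In the lemmas and proofs, we choose the unit of traffic so that $\sigma=1$, and put

$$X=A-m_A,\qquad X'=A'+\delta-m_A.$$

Then $\mathsf Ee^{\theta\bar X_t}\le\mathsf Ee^{\theta\bar X'_t}$ for all $\theta\ge0$, and therefore $\mathsf EX'(u)\ge0$. For $c\ge0$, let

$$J_t(c)=\sup_{\theta\ge0}\bigl\{\theta c-\log\mathsf Ee^{\theta\bar X_t}\bigr\}\in[0,\infty].$$

This function is convex and nondecreasing, and $J_t(0)=0$. Hoeffding's lemma gives $J_t(c)\ge2c^2$, and the Chernoff bound gives $\mathsf P(\bar X_t\ge c)\le e^{-J_t(c)}$.

### A. Estimates for Intervals

The first lemma is the usual change-of-measure bound, in a uniform form.

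*Lemma 1:* For all $c\ge0$ and $t>0$, $\ \mathsf P(\bar X'_t\ge c-2)\ge\frac34e^{-J_t(c)}$.

*Proof:* Let $W=\bar X'_t$. Tilting the law by $e^{\theta W}$ keeps the summands of $W$ independent, so the tilted variance is at most $\sum p_i^2/4\le1/4$. Under every tilt, $W$ is therefore within $1$ of its mean with probability at least $3/4$.

This proves the lemma if $\mathsf EW\ge c-1$. If the tilted mean stays below $c-1$ for all $\theta\ge0$, then $\log\mathsf Ee^{\theta W}\le\theta(c-1)$, so $J_t(c)=\infty$. Otherwise, choose $\theta$ with tilted mean $c-1$. Then

$$\mathsf P(c-2\le W\le c)\ge\tfrac34e^{-\theta c}\,\mathsf Ee^{\theta W}\ge\tfrac34e^{-J_t(c)}.\qquad\blacksquare$$

The next bound does not depend on the number of time scales involved.

*Lemma 2:* Let $\mathcal I$ be a finite family of intervals with a common point, and let $M=\max_{I\in\mathcal I}\bar X_I$. For every $c\ge0$,

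$$\mathsf E(M-c-6)^+\le10^{-4}e^{-c}\max_{I\in\mathcal I}e^{-J_{|I|}(c)}.$$

*Proof:* Shift and rescale time so that the common point is $0$ and the shortest interval has length $1$. Fix $x\ge5$, and put $y=\min_IJ_{|I|}(x)\ge2x^2$. If $y=\infty$, then $M\le x$ almost surely. For finite $y$, we claim that

$$\mathsf P(M>x+1)\le10^5y^6e^{-y}.\tag{7}$$

We use the maximal ergodic inequality [21]: a stationary process $f\ge0$ satisfies $\mathsf P(\sup_{t>0}\bar f_t>a)\le\mathsf Ef(0)/a$. Applying it in both directions of time bounds the supremum over all intervals containing $0$, with an extra factor of $2$. Consider three events.

1) *For every interval $I\ni0$, $\int_IX^2\le y|I|$.* Hoeffding's lemma gives $\mathsf Ee^{\theta X(0)}\le e^{\theta^2/8}$ for real $\theta$. Averaging over a centered normal $\theta$ of variance $2$ gives $\mathsf Ee^{X(0)^2}\le\sqrt2$. By Jensen's inequality and the maximal inequality for $e^{X^2}$, this event fails with probability at most $3e^{-y}$.

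2) *For every interval $I\ni0$, $\bar W_I\le x$, where $W(u)=\int_u^{u+1}X$.* The same argument for $e^{\theta W}$, optimized over $\theta$, bounds the failure probability by $2e^{-J_1(x)}\le2e^{-y}$.

3) *Every representative $I^*$, defined as follows, has $\bar X_{I^*}\le x$.* Divide each of $[-4y,0]$ and $[0,4y]$ into at most $257y^3$ cells of length at most $\eta=1/(64y^2)$. Group the members of $\mathcal I$ of length at most $4y$ by the cells of their two endpoints, and choose one representative per group. The failure probability is at most $257^2y^6e^{-y}$.

Suppose that all three events hold, and let $I=[a,b]\in\mathcal I$ have length $t$. If $t\le4y$, then $I$ differs from its representative on a subset of $[-4y,4y]$ of measure at most $2\eta$. By the first event and the Cauchy–Schwarz inequality,

$$X[I]\le x(t+2\eta)+\sqrt{2\eta\cdot8y^2}\le xt+1\le(x+1)t.$$

If $t>4y$, then $X[I]$ and $W[I]$ differ by at most the integral of $|X|$ over $[a,a+1]\cup[b,b+1]$. That integral is at most $\sqrt{2y(t+1)}\le t$, so again $X[I]\le(x+1)t$. This proves (7).

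Now take $x=c+j$ with an integer $j\ge5$. Put $y_0=\min_IJ_{|I|}(c)$ and $v=\sqrt{2y}\ge2x\ge10$. Convexity gives $y_0\le cy/x$, so $y-y_0\ge5y/x\ge5v$. Hence

$$10^5y^6e^{-y}\le\frac{10^5}{64}v^{12}e^{-5v}e^{-y_0}\le e^{-v-y_0}\le e^{-2(c+j)-y_0}.$$

The middle inequality holds because $(10^5/64)v^{12}e^{-4v}$ is decreasing for $v\ge10$ and is less than $1$ at $v=10$. Finally,

$$\mathsf E(M-c-6)^+\le\sum_{j\ge5}\mathsf P(M>c+j+1)\le10^{-4}e^{-c-y_0}.\qquad\blacksquare$$

We now pass to families of disjoint intervals, using a weighted form of the Vitali covering argument.

*Lemma 3:* Let $\mathcal I$ be a finite family of intervals with deterministic costs $w(I)\ge0$. For a rate process $U$, let

$$G(U)=\max_{\mathcal F}\sum_{I\in\mathcal F}\bigl(U[I]-w(I)\bigr)$$

where $\mathcal F$ ranges over disjoint subfamilies of $\mathcal I$. Then $\mathsf EG(X-6)\le\mathsf EG(X'+4)$.

*Proof:* For $k=0,1,\dots$, let $\mathcal I_k$ consist of the intervals with $k\le w(I)/|I|<k+1$, and give them weights $\phi(I)=e^{-J_{|I|}(k)}$. With empty maxima read as $0$, define

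$$V=\max_k\int\max_{I\in\mathcal I_k,\ I\ni u}\phi(I)\,du.$$

Each time $u$ lies in at most one member of a disjoint family, so

$$G(X-6)\le\sum_k\int\max_{I\in\mathcal I_k,\ I\ni u}(\bar X_I-k-6)^+\,du.\tag{8}$$

By Lemma 2, $\mathsf EG(X-6)\le2\cdot10^{-4}V$. It suffices to show that $\mathsf EG(X'+4)\ge V/40$.

Fix a $k$ that attains $V$, and scan $\mathcal I_k$ in order of nonincreasing length. *Keep* $I$ unless it meets an earlier kept interval $I'$ with $\phi(I')\ge\phi(I)/5$. Every interval in $\mathcal I_k$ then lies in the concentric triple of a kept interval with at least a fifth of its weight. Therefore

$$V\le15\sum_{I\text{ kept}}\phi(I)|I|.\tag{9}$$

Let $I$ be kept. Every earlier kept interval that meets $I$ contains an endpoint of $I$. The kept intervals that contain a given point meet one another, so their weights grow by a factor of more than $5$ at each step of the scan. The earlier kept intervals that meet $I$ thus have total weight at most $2\cdot\phi(I)/4$.

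For each kept $I$, Lemma 1 and an auxiliary coin toss give an event $H_I\subset\{\bar X'_I\ge k-2\}$ of probability exactly $\frac34\phi(I)$. *Select* $I$ if $H_I$ occurs and $H_{I'}$ fails for every earlier kept $I'$ that meets $I$. The selected intervals are disjoint. By a union bound, $I$ is selected with probability at least $\frac38\phi(I)$. When selected, it contributes

$$X'[I]+4|I|-w(I)\ge|I|.$$

Together with (9), this gives $\mathsf EG(X'+4)\ge V/40$. ■

### B. The Comparison Theorem

Call a real number $d$ *sufficient* if

$$g_{A+Z}(C+d,B)\le g_{A'+Z}(C,B)$$

for every source $Z$, every real $C$, and every $B\ge0$. A sufficient $d$ is an amount of extra bandwidth that compensates for replacing $A'$ by $A$ on any link, with no change in buffer.

*Theorem 1:* Let $A$ and $A'$ satisfy (6). Every sufficient $d$ is at least $\delta$, and $\delta+10\sigma$ is sufficient.

*Proof:* Suppose $d$ is sufficient, and fix $t>0$ and $x\in\mathbb R$. Choose $C$ so that both $C$ and $C+d$ exceed the peak rates of $A$ and $A'$ by at least $1$. Choose $z\ge\max\{C,C+d\}$ large enough that $B=(z-C+x)t\ge0$. Let $Z$ be periodic with uniform phase, sending at rate $z$ for time $t$ and then staying silent for time $B+1$.

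In both systems, the buffer empties without loss while $Z$ is silent, and does not drain while $Z$ is sending. Comparing the expected loss per period gives

$$\mathsf E(\bar A_t-d-x)^+\le\mathsf E(\bar A'_t-x)^+.$$

Integrating against $\theta^2e^{\theta x}\,dx$ yields $\alpha_A(\theta,t)-d\le\alpha_{A'}(\theta,t)$. Hence $d\ge\delta$.

For the second claim, condition on $Z$ and divide $[0,T]$ into equal cells. For a set $S$ of cells, let $n(S)$ be its number of maximal runs of consecutive cells, and put

$$\Psi(S)=\int_S(Z+m_A-\delta-4-C)\,du-B\,n(S).$$

For a rate process $U$, let $F(U)=\max_S\{\Psi(S)+U[S]\}$. By (1), as the grid is refined dyadically, $F(X'+4)$ increases to the loss of $A'+Z$ at bandwidth $C$. Likewise, $F(X-6)$ increases to the loss of $A+Z$ at bandwidth $C+\delta+10$. It suffices to prove that $\mathsf EF(X-6)\le\mathsf EF(X'+4)$.

Let $S_0$ maximize $\Psi$. The count $n(S)$ is the number of cells in $S$ minus the number of adjacent pairs in $S$. Consequently,

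$$\Psi(S)\le\Psi(S\cup S_0)+\Psi(S\cap S_0)-\Psi(S_0)\le\Psi(S\cup S_0).$$

Let $\mathcal I$ consist of all runs of cells outside $S_0$, with costs $w(I)=\Psi(S_0)-\Psi(S_0\cup I)\ge0$. Disjoint members of $\mathcal I$ are not adjacent, so adding several of them to $S_0$ lowers $\Psi$ by exactly the sum of their costs. Decomposing $S\setminus S_0$ into maximal runs, we obtain

$$\Psi(S_0)+U[S_0]+G(U)\le F(U)\le\Psi(S_0)+\int_{S_0}U^+du+G(U).$$

Use the upper bound for $X-6$ and the lower bound for $X'+4$. The set $S_0$ and the costs are deterministic given $Z$, and $\mathsf E(X(u)-6)^+\le\frac12\le\mathsf E(X'(u)+4)$. Lemma 3 completes the proof. ■

The same lemmas give a nonasymptotic form of the many-sources formula. For $C\ge m_A$, define

$$\Gamma_A(C,B)=\inf_{t>0}\ \sup_{\theta>0}\ \theta\bigl(C+B/t-\alpha_A(\theta,t)\bigr).$$

*Theorem 2:* If $A$ satisfies (6), then for all $C\ge m_A$ and $B\ge0$,

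$$g_A(C+7\sigma,B)\le\sigma e^{-\Gamma_A(C,B)}\le g_A(C-4\sigma,B).$$

*Proof:* Put $c_t=C-m_A+B/t$, so that $\Gamma_A=\inf_tJ_t(c_t)$. By (2) and Lemma 1 with $A'=A$, for every $t$,

$$g_A(C-4,B)\ge\mathsf E(\bar X_t-c_t+4)^+\ge e^{-J_t(c_t)}.$$

This proves the second inequality. For the first, classify the intervals of a finite grid on $[0,T]$ by $k=\lceil c_{|I|}\rceil$. An interval in class $k$ has $J_{|I|}(k)\ge\Gamma_A$ and

$$A[I]-(C+7)|I|-B\le|I|(\bar X_I-k-6).$$

As in (8), Lemma 2 bounds the expected maximum over disjoint families by $2\cdot10^{-4}Te^{-\Gamma_A}$. Refine the grid and divide by $T$. ■

## V. Consistent Pricing

By a *mixture* of mass $\beta$, we mean a positive linear functional $f\mapsto\int f\,d\mu$ on the bounded functions on $Q$, with $\int1\,d\mu=\beta$. Equivalently, $\mu$ is a finite, nonnegative, finitely additive measure. Finite additivity admits limits of effective bandwidths, such as the mean rate and the bufferless effective bandwidths.

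*Theorem 3:* A tariff $\Phi$ on any catalog is consistent if and only if there is a mixture $\mu$ such that

$$\Phi(A)=\int\alpha_A\,d\mu\tag{10}$$

for every $A$ in the catalog. The mass of $\mu$ is $\Phi(1)$.

*Proof:* If $A\preceq A'$, the first part of the proof of Theorem 1, with $d=0$, gives $\alpha_A\le\alpha_{A'}$. Since effective bandwidth is additive, every tariff of the form (10) is consistent.

Conversely, let $\Phi$ be consistent and put $\beta=\Phi(1)$. Since $1\preceq1+1$, we have $\beta\ge0$. We claim that, for sources $A_1,\dots,A_r$ in the catalog and real numbers $n_1,\dots,n_r$,

$$\sum_in_i\Phi(A_i)\le\beta\sup_Q\sum_in_i\alpha_{A_i}.\tag{11}$$

First let the $n_i$ be integers, and denote the supremum by $\delta_0$. Let $A$ contain $Nn_i^+$ copies of each $A_i$, and let $A'$ contain $Nn_i^-$ copies. By Theorem 1, some integer $d=N\delta_0+O(\sqrt N)$ is sufficient. This means that $A+d^-\preceq A'+d^+$. Consistency gives $N\sum_in_i\Phi(A_i)\le\beta d$, and letting $N\to\infty$ proves (11). Rational coefficients follow by scaling, and real coefficients by continuity.

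By (11), the map $\sum n_i\alpha_{A_i}\mapsto\sum n_i\Phi(A_i)$ is well defined, linear, and dominated by the sublinear functional $f\mapsto\beta\sup f$. The Hahn–Banach theorem extends it to all bounded functions, with the same bound. The extension lies between $\beta\inf f$ and $\beta\sup f$, so it is a mixture of mass $\beta$. ■

A continuity condition gives an ordinary measure, and the tariff then determines that measure.

*Theorem 4:* Let $\Phi$ be a consistent tariff on all sources. Consider the source that sends at rate $1$ forever with probability $q$ and is otherwise silent, and suppose its price tends to $0$ as $q\to0$. Then there are a unique $\beta_0\ge0$ and a unique finite Borel measure $\nu$ on $(0,\infty)\times[0,\infty]$ such that, for all $A$,

$$\Phi(A)=\beta_0m_A+\int\alpha_A\,d\nu.$$

*Proof:* Take $\mu$ from Theorem 3. The source in the statement has $\alpha\ge1/2$ whenever $\theta\ge2\log(1/q)$. Hence $\mu\{\theta>M\}\to0$ as $M\to\infty$. By the Riesz theorem, $\mu$ agrees with a Borel measure on continuous functions on $[0,\infty]^2$. Apply this to $\alpha_A$ times a continuous cutoff in $\theta$, and then remove the cutoff. This gives the representation, with $\beta_0$ the mass on $\theta=0$.

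For uniqueness, let $(\beta_0,\nu)$ now be the signed difference of two representations. Given a source $W$ of peak rate $p$, consider the source that equals $p-W$ with probability $q$ and the constant $p$ otherwise. Differentiating at $q=0$, by dominated convergence, gives

$$\beta_0m_W+\int\frac{1-\mathsf Ee^{-\theta\bar W_t}}{\theta}\,d\nu=0.$$

Take $W(u)=c+\epsilon\cos(\omega u+\varphi)$, with $c>0$, $|\epsilon|\le c/2$, and $\varphi$ uniform. Differentiating twice at $\epsilon=0$ gives

$$\int\left(\frac{\sin(\omega t/2)}{\omega t/2}\right)^2\nu_c(dt)=0,\qquad\nu_c(dt)\equiv\int_{\theta>0}\theta e^{-c\theta}\,\nu(d\theta,dt).$$

At $t=\infty$, the integrand is $1$ for $\omega=0$ and is $0$ for $\omega>0$. Letting $\omega\downarrow0$ shows that $\nu_c\{\infty\}=0$.

For finite $t$, the integrand is the characteristic function of the triangular law on $[-t,t]$. The $\nu_c$-mixture of these laws therefore vanishes. Its atom at $0$ is $\nu_c\{0\}$. Its density at $x>0$ is $\int(t-x)^+t^{-2}\nu_c(dt)$, whose second distributional derivative is $x^{-2}\nu_c(dx)$. Thus $\nu_c=0$ for every $c>0$. Uniqueness of Laplace transforms gives $\nu=0$, and then $\beta_0=0$. ■

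In particular, both parameters are needed. No effective bandwidth $\alpha(\theta,t)$ with $(\theta,t)\in Q$ is a Borel mixture of the others.

## VI. Pricing From the Loss Function Alone

In [1], the least cost of a reservation depends on the traffic only through its own loss function. Accordingly, call a tariff *loss-based* if it is defined on all sources and $\Phi(A)=\Phi(A')$ whenever $g_A=g_{A'}$. Any additive tariff on all sources that is nondecreasing in $g_A$ is both consistent and loss-based.

For $\lambda>0$, let $A^\lambda(u)=A(\lambda u)$. Then

$$g_{A^\lambda}(C,B)=g_A(C,\lambda B),\qquad\alpha_{A^\lambda}(\theta,t)=\alpha_A(\theta,\lambda t).$$

Thus $A^\lambda$ needs exactly $1/\lambda$ times the buffer of $A$, at every bandwidth and loss level. We show that it nevertheless pays the same price.

Fix a consistent loss-based tariff $\Phi$ and a mixture $\mu$ satisfying (10). If $\mu$ has mass zero, then $\Phi=0$, so we normalize the mass to $1$.

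### A. Different Sources With the Same Loss Function

A *tooth* of height $h$ is a path that rises from $0$ to $h$ with slope $1$, stays at $h$ for some time (its plateau), and returns to $0$ with slope $-1$. Let $Y\ge0$ be a stationary concatenation of teeth and of stretches where $Y=0$. The corresponding *tooth source* has rate $1+dY/du$. Its mean rate is $1$, and its average rate over a window of length $t$ is $1+D/t$, where $D$ is the increment of $Y$ over that window.

*Lemma 4:* Suppose teeth of height $h$ occur at mean frequency $r_h$, for $h$ in a countable set. Then the tooth source has no loss for $C\ge2$, and for $0\le C\le2$,

$$g(C,B)=(1-C)^++\sum_hr_h\bigl((1-|C-1|)h-B\bigr)^+.$$

In particular, the loss function does not depend on the plateaus or on the order of the teeth.

*Proof:* If $1\le C\le2$, the backlog is at most $Y$, so each tooth starts with an empty buffer. Loss occurs only during rises, and each rise loses $((2-C)h-B)^+$.

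If $C<1$, capacity goes unused only during descents. Each descent starts with a backlog between $\min\{B,h\}$ and $B$, and has net outflow $Ch$. It therefore leaves exactly $(Ch-B)^+$ of capacity unused. The loss rate is $1-C$ plus the rate of unused capacity. In both cases, the teeth that straddle $0$ and $T$ contribute $o(T)$ to $\mathsf E\ell_T$. ■

*Lemma 5:* Every compact subset of $Q$ has $\mu$-measure zero.

*Proof:* Let $Y_0$ and $Y_1$ have period $8$, uniform phase, and one tooth of height $1$ per period. The plateau has length $0$ in $Y_0$ and length $3$ in $Y_1$. Let $\alpha_0,\alpha_1$ be the effective bandwidths of the two sources, and let $D_0,D_1$ be the increments over a window of length $t$. Both increments are symmetric random variables. Their laws depend only on the distance from $t$ to $8\mathbb Z$, so it suffices to compare them for $t\le4$.

If $t\le3$, then $D_1^+$ is the length of the window's overlap with the rise, while $D_0^+$ is at most that overlap. If $3\le t\le4$, then $\mathsf P(D_1=1)=(t-1)/8\ge1/4$, whereas $\mathsf P(D_0>0)\le1/4$ and $D_0<1$ almost surely. Hence $|D_1|$ is stochastically at least $|D_0|$, strictly so for $t\in[3,4]$.

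By symmetry, $\alpha_1\ge\alpha_0$ on $Q$, with strict inequality for $t\in[3,4]$. Lemma 4 gives $\int(\alpha_1-\alpha_0)\,d\mu=0$. By continuity, every compact box $[a,b]\times[3,4]$ in $Q$ has measure zero. Rescaling time in the two sources does the same for $[a,b]\times[3h,4h]$, and finitely many such boxes cover any compact set. ■

Mass could still escape to infinity, as it does for the large-buffer effective bandwidth. To control it, define a *staircase above* $\Theta$ to be a union of finitely or countably many boxes $[a_k,b_k]\times[t_k,2t_k]$, $k=1,2,\dots$, with

$$a_1\ge\Theta,\qquad a_k\le b_k,\qquad a_{k+1}\ge16b_k,\qquad t_{k+1}\ge2t_k.$$

A last box, if there is one, may be unbounded in $\theta$.

*Lemma 6:* For every $\eta>0$, there is a $\Theta$ such that every staircase above $\Theta$ has $\mu$-measure at most $\eta$.

*Proof:* Fix an integer $n\ge48/\eta$. Take a staircase above $\Theta\ge32$, and put $y_k=a_k/16$ and $h_k=t_k/4$. Then $y_k\ge2k$.

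A *block* of type $k$ has length $(n+12)h_k$. It begins with a stretch of length $nh_k$ at level $0$. This is followed by two teeth: a small one with height $h_k$ and plateau $6h_k$, and a large one with height $2h_k$ and no plateau. The small tooth comes first in $Y_0$, and the large tooth comes first in $Y_1$.

Build each process as a stationary renewal sequence of blocks and unit stretches at level $0$, with blocks of type $k$ occupying a fraction $e^{-y_k}$ of the time. By Lemma 4, the two sources have the same price. Write $D=Y(0)-Y(-t)$, and set

$$d_k=\min\{1,2h_k/t\},\qquad F=\sup_k(d_k-y_k/\theta)^+.$$

Define $d_k^0$ and $F_0$ in the same way, except that $d_k^0=h_k/t$ when $4h_k\le t\le8h_k$. Thus $F_0\le F$.

*Upper bound for $Y_0$.* If time $0$ lies in no block, then $D\le0$. If it lies in a block of type $k$, then $D/t\le d_k^0$. For the exceptional range of $t$, note that $Y_0(0)>h_k$ forces time $-t$ onto the plateau of the preceding small tooth. Hence

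$$\mathsf Ee^{\theta D/t}\le1+\sum_ke^{\theta d_k^0-y_k}.$$

The terms with $y_k>2\theta$ sum to less than $1$, and there are at most $\theta$ others. Therefore $\alpha_0\le1+F_0+\theta^{-1}\log(2+\theta)$.

*Lower bound for $Y_1$.* With probability $2e^{-y_k}/(n(n+12))$, time $0$ lies in the last fraction $1/n$ of the large rise in a block of type $k$. If $t\le nh_k$, then $D/t\ge d_k-1/n$ on this event. If $t>nh_k$, then $d_k\le2/n$, and we use $\alpha_1\ge1$. Therefore $\alpha_1\ge1+F-2/n-\theta^{-1}\log(n(n+12))$.

Combining the bounds, there is a $\theta_n$, depending only on $n$, such that

$$\alpha_1-\alpha_0\ge F-F_0-3/n\qquad(\theta\ge\theta_n).$$

For $\theta<\theta_n$, we have $\alpha_1\ge1$ and $\alpha_0\le1+e^{\theta_n}\sum_ke^{-y_k}$. Since $y_k\ge16^{k-2}\Theta$, we can choose $\Theta\ge\theta_n$, depending only on $n$, so that the last term is at most $3/n$. Then $\alpha_1-\alpha_0\ge-3/n$ on all of $Q$.

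Now consider a point of the $k$th box. The terms of $F_0$ with index $j>k$ vanish, because $y_j\ge\theta$. Those with $j<k$ are at most $2h_j/t\le h_k/t$. Thus $F_0\le h_k/t$, while $F\ge2h_k/t-1/16$. Since $h_k/t\ge1/8$, we get $F-F_0\ge1/16$. It follows that

$$0=\int(\alpha_1-\alpha_0)\,d\mu\ge\frac{\mu(\text{staircase})}{16}-\frac3n.\qquad\blacksquare$$

### B. Invariance Under Changes of Time Scale

*Theorem 5:* If $\Phi$ is consistent and loss-based, then $\Phi(A^\lambda)=\Phi(A)$ for every source $A$ and every $\lambda>0$.

*Proof:* We may assume that $\lambda>1$. Let $p$ be the peak rate, fix $0<\epsilon<p$, and put

$$\mathcal E=\{(\theta,t)\in Q:\ |\alpha_A(\theta,t)-\alpha_A(\theta,\lambda t)|>\epsilon\}.$$

It suffices to show that $\mu(\mathcal E)=0$, for then $|\Phi(A^\lambda)-\Phi(A)|\le\epsilon$.

Fix $\Theta>0$. On $\mathcal E\cap\{\theta\le\Theta\}$, the parameter $\theta$ is bounded away from $0$ by (3). The parameter $t$ is bounded away from $0$ and $\infty$ by (5) and the $L^1$ convergence of $\bar A_t$. By Lemma 5, this set has measure zero. We cover the rest of $\mathcal E$ by a number of staircases that does not depend on $\Theta$.

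At each point of $\mathcal E$, there is a multiple $c\in[0,p]$ of $\epsilon/3$ such that one of the two effective bandwidths is at least $c+\epsilon/3$ and the other is at most $c-\epsilon/3$. Let $\mathcal E_c$ consist of these points with $\theta>\Theta$. There are finitely many values of $c$.

Take $(\theta,t)$ and $(\theta',t')$ in $\mathcal E_c$ with $t'\ge Lt$, where $L=3p\lambda/\epsilon$. Choose $\tau\in\{t,\lambda t\}$ and $\tau'\in\{t',\lambda t'\}$ so that

$$\alpha_A(\theta,\tau)\le c-\epsilon/3,\qquad\alpha_A(\theta',\tau')\ge c+\epsilon/3.$$

By (4), $\alpha_A(\theta',\tau)\ge c$. The derivative bound in (3) then gives

$$\theta'\ge e^{\epsilon/(3p)}\theta.\tag{12}$$

Consider the strips $2^j\le t\le2^{j+1}$ that meet $\mathcal E_c$. There is a lowest one, since otherwise (12) would force values of $\theta$ below $\Theta$. List these strips in increasing order. Repeated use of (12) gives an integer $r$, depending only on $p$, $\lambda$, and $\epsilon$, such that $\theta'\ge16\theta$ for points of $\mathcal E_c$ whose strips are $r$ places apart in the list. Taking every $r$th strip, we cover $\mathcal E_c$ by $r$ staircases above $\Theta$.

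Lemma 6 now shows that $\mu(\mathcal E)$ is arbitrarily small. ■

For the standard source models, we can identify the price completely. By a *Markov source*, we mean one whose rate is a function of a stationary irreducible finite-state continuous-time Markov chain. This includes the on/off aggregates of [1]. Extend $\alpha_A(\theta,0)$ continuously to $\theta=\infty$, where it equals the essential supremum of the rate.

*Theorem 6:* If $\Phi$ is consistent and loss-based, then there is a finite Borel measure $\rho$ on $[0,\infty]$ such that every Markov source has price

$$\Phi(A)=\int\alpha_A(\theta,0)\,\rho(d\theta).\tag{13}$$

Conversely, for every such $\rho$, formula (13) defines a consistent loss-based tariff on all sources.

*Proof:* Let $A$ be Markov, with all total jump rates at most $q$. From any state, the chain stays put for time $t$ with probability at least $e^{-qt}$. With Jensen's inequality, this gives

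$$0\le\alpha_A(\theta,0)-\alpha_A(\theta,t)\le qt/\theta.$$

Also, $\alpha_A(\theta,t)-m_A\le K\theta/t$ for a constant $K$ depending on $A$. For $t\le1$, this follows from (3). For $t>1$, reveal the chain one time unit at a time. By exponential mixing, each step changes the conditional mean of $\int_0^tA$ by a bounded amount, and Hoeffding's lemma applies to these martingale differences.

Let $\kappa(\theta,t)=\theta$ if $t\le\theta$, and let $\kappa(\theta,t)=0$ otherwise. Using (3) as well, for a possibly larger $K$,

$$|\alpha_A(\theta,t)-\alpha_A(\kappa(\theta,t),0)|\le K\min\{t/\theta,\ \theta/t,\ \theta\}.$$

The left side therefore exceeds a given $\epsilon>0$ only within a band $\{\theta\ge1/M,\ 1/M\le t/\theta\le M\}$. The part of the band with $\theta\le\Theta$ is compact. The rest is covered by $r$ staircases above $\Theta$, for any integer $r$ with $2^r\ge32M^2$. By Lemmas 5 and 6, the band has measure zero.

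Thus $\Phi(A)=\int\alpha_A(\kappa,0)\,d\mu$. The Riesz theorem, applied to the functional $f\mapsto\int f\circ\kappa\,d\mu$ on continuous functions on $[0,\infty]$, gives (13).

For the converse, (13) is additive. It is determined by, and nondecreasing in, the function $g_A(C,0)=\mathsf E(A(0)-C)^+$, because

$$\mathsf Ee^{\theta A(0)}=1+\theta g_A(0,0)+\theta^2\int_0^\infty e^{\theta C}g_A(C,0)\,dC.\qquad\blacksquare$$

Theorems 5 and 6 require the tariff to cover non-Markov sources, namely the periodic and renewal sources of Lemmas 5 and 6. On a catalog of Markov sources alone, the large-buffer effective bandwidth of [8] is additive, can be read from the decay of the loss function, and does reward short bursts. Theorem 5 shows that it has no consistent loss-based extension to all sources.

## VII. Conclusion

For independent stationary fluid sources with bounded rates, we have determined all per-source tariffs that respect loss on a shared link. They are the mixtures of effective bandwidths. If a tariff must also cover all such sources using only their individual loss functions, then it cannot reward a change of time scale that saves buffer. A model-independent pricing architecture that values buffer in this way must therefore either give up consistent per-source prices or collect more information than the loss function.

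Two questions remain open. First, we do not know whether the order $\sqrt N$ in Theorem 1 is necessary for many sources of equal peak rate. It is small enough to give the exact pricing theorems, but our constants are too large for dimensioning a link at moderate loss targets. Second, our order compares total loss at one link. Networks in which queues reshape the traffic may admit further consistent tariffs, built from several time windows at once.
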